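\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,a4wide,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A critical memory parameter for distinguishing long memory from regime changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests that separate long memory from a change of regime usually restrict the dependence within the regimes, or require the regimes to differ. We determine when both requirements can be dropped. The alternative consists of all series made of two or more independent, strictly stationary segments, each covering at least a fixed fraction of the sample. The laws of the segments are arbitrary and may coincide. We prove that a Gaussian fractionally integrated process, with memory parameter $d\in(-1/2,1/2)$ and a regular short memory part, can be separated from this class with vanishing errors if $|d|>d^*$, and cannot if $|d|<d^*$. Here $d^*=0.4582\ldots$ solves $d\tan(\pi d)/\pi-d^2/2=1$. Above $d^*$, one test based on epochs succeeds without knowledge of the parameters, also for non-Gaussian innovations with four moments. If the process may instead be followed by any independent sequence, stationary or not, the threshold becomes $0.4759\ldots$, the root of $d\tan(\pi d)=2\pi$.
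\end{abstract}
\textbf{Keywords:} Long memory, nonstationarity, regime change, contiguity, phase transition.

\section{Introduction}
The memory of a stationary time series is commonly described by a spectral density
\[
f(\lambda)=|1-e^{\ii\lambda}|^{-2d}f^*(\lambda),\qquad -1/2<d<1/2,
\]
where $f^*$ is positive and regular. When $d$ is large, the paths of such a series resemble a succession of regimes, and \cite{DI} showed that regime switching can in turn imitate long memory. Many tests address this confusion. \cite{BHKS} oppose long memory to weakly dependent regimes with different means. The V/S test of \cite{GLP} detects trends and unit roots in the presence of long memory, and \cite{LLPS} detect a change in $d$. \cite{KR} locate changes between arbitrary ergodic regimes with fixed, distinct laws. Recently, \cite{OP} compared the periodogram of the sample with those of its epochs. Their aim is to control the size near $d=1/2$, where stationarity is considered hardest to assess.

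All these procedures rely on a restriction on the regimes or on a discrepancy between them. This leaves a basic question open. Can one decide that the data come from a single long memory process, rather than from several independent stationary regimes, when nothing is assumed about these regimes? The alternative then contains the \emph{splice}, in which the process is replaced at an unknown date by an independent copy of itself. A splice changes no parameter, and every epoch that avoids the date keeps its law.

We show that the answer depends on $d$, through the two functions
\begin{equation}\label{kappa}
\kappa_1(d)=\theta(d)-\frac{d^2}{2},\qquad \kappa_0(d)=\frac{\theta(d)}{2},\qquad\text{where }\ \theta(d)=\frac{d\tan(\pi d)}{\pi}.
\end{equation}
Both are even and increase from $0$ to $\infty$ on $[0,1/2)$. Define
\[
d^*=0.4582\ldots\quad\text{by }\kappa_1(d^*)=1,\qquad\qquad d^{**}=0.4759\ldots\quad\text{by }\kappa_0(d^{**})=1 .
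\]
For Gaussian processes, and regimes of length proportional to the sample size $n$, the answer is positive if $|d|>d^*$ and negative if $|d|<d^*$. If $|d|>d^{**}$, the end of the process can be detected whatever independent sequence follows it, and this fails if $|d|<d^{**}$. For these alternatives, closeness to the stationarity boundary is therefore an advantage. The reason is that the past of a long memory process constrains its future at every time scale. A splice violates these constraints and leaves about $\kappa_1(d)\log n$ units of log-likelihood, while the search for its date costs $\log n$.

Our test keeps the epochs of \cite{OP}, but examines how they fit together. It accepts a single regime when, at every date, the epochs on the left are compatible with those on the right, while epochs taken at different dates are rarely compatible.

The closest result we know concerns a known date. \cite{Pi} proved that, for fractional Brownian motion with Hurst index different from $1/2$, the joint law of the past and the future is singular with respect to the product of their laws. No threshold appears there. The functions $\kappa_1$ and $\kappa_0$ are growth rates of the lautum information of \cite{PV} and of the umlaut information of \cite{Gi}, taken between past and future. The function $\theta$ comes from the error of the truncated Wiener--Kolmogorov predictor, whose order and explosion at $d=1/2$ were studied by \cite{Go}. Canonical correlations between separated blocks were bounded by \cite{BT}. Our impossibility proof adapts the truncated second moment method of multiplicative chaos \citep{Be}; a similar detection threshold on trees appears in \cite{ACHZ}. The counting argument of Lemma \ref{count} is classical, and a version of it underlies the shift test of \cite{Ha}.

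Section \ref{main} states the results and describes the tests. Section \ref{num} gives numerical values and a comparison with the epoch periodogram statistic. The proofs are in Section \ref{proofs}.

\section{Main results}\label{main}
Fix $\eta\in(0,1/2)$ and let $T_n$ be the set of integers in $[\eta n,(1-\eta)n]$.

\begin{defi}~\\
$\bullet$ For $|d|<1/2$, we call $(Y_t)$ an $I(d)$ process if
\[
Y_t=\mu+\sum_{j\ge0}a_j\epsilon_{t-j},\qquad a(z):=\sum_{j\ge0}a_jz^j=(1-z)^{-d}\psi(z),
\]
where the $\epsilon_t$ are i.i.d.\ and centred, with variance $\sigma^2>0$ and finite fourth moment, and where $\psi(z)=\sum_{k\ge0}\psi_kz^k$ has no zero in $|z|\le1$, $\psi_0=1$ and $\sum_k k|\psi_k|<\infty$. We write $P$ for the law of $(Y_1,\ldots,Y_n)$.\\
$\bullet$ $\mathcal S_n$ is the set of laws under which $(X_1,\ldots,X_n)$ consists of two or more consecutive, mutually independent segments of length at least $\eta n$, each distributed as a stretch of some strictly stationary process.\\
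$\bullet$ $\mathcal C_n(Y)$ is the set of laws under which, for some $\tau\in T_n$, $X_t=Y_t$ for $t\le\tau$, and $(X_{\tau+1},\ldots,X_n)$ is an arbitrary random vector independent of $Y$.
\end{defi}

Causal invertible ARFIMA$(p,d,q)$ processes with such innovations are $I(d)$, and so is fractional Gaussian noise. The laws in $\mathcal S_n$ are subject to no moment, ergodicity or separation condition, and they may vary with $n$. For a set $\mathcal A$ of laws, let
\[
\mathcal E_n(\mathcal A)=\inf_\phi\Big\{\E_P\phi+\sup_{Q\in\mathcal A}\E_Q(1-\phi)\Big\},
\]
where $\phi$ runs over all tests based on $X_1,\ldots,X_n$.

\begin{thm}\label{T1}
Let $Y$ be a Gaussian $I(d)$ process.
\begin{enumerate}
\item[(i)] If $|d|>d^*$ then $\mathcal E_n(\mathcal S_n)\to0$. If $|d|<d^*$ then $\liminf\mathcal E_n(\mathcal S_n)>0$.
\item[(ii)] If $|d|>d^{**}$ then $\mathcal E_n(\mathcal C_n(Y))\to0$. If $|d|<d^{**}$ then $\liminf\mathcal E_n(\mathcal C_n(Y))>0$.
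\end{enumerate}
\end{thm}

The negative statements come from two explicit alternatives. Let $(\epsilon'_t)$ be an independent copy of $(\epsilon_t)$. For $b\in\{0,1\}$, let $P^b_\tau$ be the law of the sample defined by $X_t=Y_t$ for $t\le\tau$ and
\[
X_{\tau+t}=\mu+\sum_{j<t}a_j\epsilon'_{t-j}+b\sum_{j\ge t}a_j\epsilon'_{t-j},\qquad t\ge1.
\]
Then $P^1_\tau\in\mathcal S_n$ is the splice. Under $P^0_\tau\in\mathcal C_n(Y)$ the process restarts from rest, as a type II process in the terminology of \cite{MR}.

\begin{thm}\label{T2}
Let $Y$ be a Gaussian $I(d)$ process whose law is known.
\begin{enumerate}
\item[(i)] Assume $\kappa_b(d)<1$. For all tests $\phi_n$ with $\E_P\phi_n\to0$, all estimators $\widehat\tau$ and all $r_n=o(n)$,
\[
\frac1{|T_n|}\sum_{\tau\in T_n}\E_{P^b_\tau}\phi_n\to0,\qquad
\frac1{|T_n|}\sum_{\tau\in T_n}P^b_\tau(|\widehat\tau-\tau|\le r_n)\to0 .
\]
\item[(ii)] Assume $\kappa_1(d)>1$, and let $\widehat\tau$ maximize the likelihood of $P^1_\tau$ over $\tau\in T_n$. Then $\widehat\tau-\tau$ is bounded in $P^1_\tau$-probability, uniformly in $n$ and $\tau\in T_n$.
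\end{enumerate}
\end{thm}

Thus the error in dating a splice drops from order $n$ to order one as $|d|$ crosses $d^*$.

We now construct tests that require neither Gaussianity nor knowledge of $d,\mu,\sigma,\psi$. Let $m=m(n)\to\infty$ be integers with $\log m=o(\log n)$, and put
\[
\ell=\lfloor n/m\rfloor,\qquad s=\lfloor m/\log m\rfloor,\qquad q=\log(m\log m),
\]
\[
\delta=(\log m)^{-1/4},\qquad \omega=\exp\big(-\sqrt{\log m\,\log n}\big).
\]
Note that $n^{-c}=o(\omega)$ and $\omega=o(m^{-C})$ for all $c,C>0$. Let $S_h=X_{(h-1)\ell+1}+\cdots+X_{h\ell}$ be the sum over the $h$th epoch. For $s<h\le m-s$, let $x_h\in\mathbb R^{s-1}$ be the vector of successive differences of $(S_{h-s},\ldots,S_{h-1})$, and let $z_h$ be that of $(S_{h+1},\ldots,S_{h+s})$.

Let $(U_h)$ be a standard fractional Gaussian noise, with covariance
\[
\gamma_d(k)=\tfrac12\big(|k+1|^{2d+1}-2|k|^{2d+1}+|k-1|^{2d+1}\big),
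\]
and define $x^U_h,z^U_h$ in the same way from $(U_h)$. Let $p_d(z)$ be the density of $z^U_h$, and $p_d(z\mid x)$ its conditional density given $x_h^U=x$. The misfit between a left vector and a right vector is measured by the quadratic function
\begin{equation}\label{score}
J_d(x,z)=\log p_d(z)-\log p_d(z\mid x).
\end{equation}

The parameters are estimated from the first $\lfloor\eta n\rfloor$ observations. Cut these into blocks of length $r$, and let $V(r)$ be the mean squared difference between successive block sums. With $r=\lfloor\sqrt n\rfloor$, define $\widetilde d$ and $\widetilde\nu>0$ by
\[
2^{2\widetilde d+1}=\frac{V(2r)}{V(r)},\qquad
\widetilde\nu^{\,2}=\frac{V(r)\,(\ell/r)^{2\widetilde d+1}}{4-2^{2\widetilde d+1}} .
\]
Let $\widehat\vartheta=(\widehat d,\log\widehat\nu)$ be a point of the grid $\omega\mathbb Z^2$ nearest to $(\widetilde d,\log\widetilde\nu)$. If this is undefined or gives $|\widehat d|\ge1/2$, set $\widehat\vartheta=(0,0)$. Let $\widehat\vartheta'$ be the same estimator computed from the last $\lfloor\eta n\rfloor$ observations. For $s<h\le k\le m-s$, we say that the pair $(h,k)$ \emph{matches} if
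\[
J_n(h,k):=J_{\widehat d}\,(x_h/\widehat\nu,\,z_k/\widehat\nu)\le q .
\]
Consider the events
\begin{align*}
A_1&=\{\|\widehat\vartheta-\widehat\vartheta'\|_\infty\le\omega\},\\
A_2&=\{\text{every pair $(h,h)$ matches}\},\\
A_3&=\{\text{at most $\delta^2m^2$ pairs $(h,k)$ match}\}.
\end{align*}

\begin{thm}\label{T3}~
\begin{enumerate}
\item[(i)] For all large $n$, $\displaystyle\sup_{Q\in\mathcal S_n}Q(A_1\cap A_2\cap A_3)\le21\,\delta/\eta$.
\item[(ii)] For every $I(d)$ process, $P(A_1\cap A_2)\to1$. If $|d|>d^*$, then also $P(A_3)\to1$.
\end{enumerate}
\end{thm}

This yields a stationarity test whose null hypothesis covers the whole range $|d|<1/2$.

\begin{prop}\label{P1}
The critical region
\[
R_n=A_1^c\cup A_2^c\cup\big(A_3^c\cap\{|\widehat d|>d^*+\omega\}\big)
\]
satisfies $P(R_n)\to0$ for every $I(d)$ process $Y$. If $|d|>d^*$, then $Q(R_n)\to1$ uniformly over the laws $Q\in\mathcal S_n$ whose first segment is a stretch of $Y$.
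\end{prop}

For arbitrary continuations, put $J_n^0(h)=J_{\widehat d}\,(0,z_h/\widehat\nu)$. We raise an \emph{alarm} at $h$, for $s<h\le m-s$, if
\[
J_n(h,h)-J^0_n(h)>q,\qquad\text{or}\qquad J^0_n(h)>(\log m)^{3/2},\qquad\text{or}\qquad |z_h|>m\widehat\nu,
\]
where $|\cdot|$ is the Euclidean norm.

\begin{thm}\label{T4}
Let $Y$ be an $I(d)$ process. Under $P$, the probability of any alarm tends to $0$. If $|d|>d^{**}$, then with probability tending to $1$, uniformly over $\mathcal C_n(Y)$, there is an alarm and the first alarm $\widehat h$ satisfies $|\widehat h\ell-\tau|\le(s+1)\ell=o(n)$.
\end{thm}

\begin{remark}
We do not decide the critical cases $|d|=d^*$ and $|d|=d^{**}$, and the negative results are proved for Gaussian innovations only. All our alternatives have independent regimes. A trend added to an uninterrupted noise, as in \cite{OP}, is a different problem.
\end{remark}

\begin{remark}
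If $1/2<d<3/2$ and the increments of the series are $I(d-1)$, the results apply to regime changes in the increments. The condition $|d-1|>d^*$ holds in particular for $1/2<d<0.5417\ldots$, so the favourable zone lies on both sides of the stationarity boundary. The value $d=1/2$ itself is not treated.
\end{remark}

\section{Numerical values and comparison}\label{num}
By Lemma \ref{moments} below, in the Gaussian case the Kullback--Leibler divergence of $P^b_\tau$ from $P$ is $(\kappa_b(d)+o(1))\log n$. Table \ref{tab} shows that the coefficient is small over most of the stationary range and grows quickly near $1/2$. The evidence accumulates only logarithmically, and we make no claim about the performance of the tests in moderate samples.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
\toprule
$d$ & .25 & .35 & .40 & .45 & .47 & .49\\
\midrule
$\kappa_1(d)$ & .05 & .16 & .31 & .80 & 1.47 & 4.84\\
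$\kappa_0(d)$ & .04 & .11 & .20 & .45 & .79 & 2.48\\
\bottomrule
\end{tabular}
\caption{Values of the functions in \eqref{kappa}. The detection threshold is $1$.}\label{tab}
\end{table}

The statistic $Q_{n,m}(s,d)$ of \cite{OP}, with its fixed number of frequencies, does not capture this effect. Under a splice of an ARFIMA process with $0<d<1/2$, summation by parts on each segment shows that the periodogram ordinates in its numerators are $O_P(n^{2d})$. Its denominators are bounded below by the contribution of the epochs in the first segment, to which the law of large numbers of that paper applies. The statistic therefore remains bounded in probability, even when $d>d^*$.

\section{Proofs}\label{proofs}
Constants $c,C>0$ may change from line to line, and may depend on $\eta$ and on the law of $Y$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For integers $0\le r\le N$ with $N\ge1$, put $L_{r,N}=\log\big(N/\max(r,1)\big)$.

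\subsection{Dependence between past and future}
In this subsection $Y$ is Gaussian $I(d)$, with $\mu=0$ and $\sigma=1$. Write $1/a(z)=\sum_k\alpha_kz^k$. The truncated residuals are
\begin{equation}\label{res}
e_t=\sum_{k=0}^{t-1}\alpha_kY_{t-k}=\epsilon_t+u_t,\qquad
u_t=\sum_{j\ge1}H_{tj}\epsilon_{1-j},\qquad H_{tj}=\sum_{k=0}^{t-1}\alpha_ka_{t+j-1-k},
\end{equation}
for $t\ge1$. The map $(Y_1,\ldots,Y_r)\mapsto(e_1,\ldots,e_r)$ is triangular with unit diagonal. Let $\Omega_r$ be the covariance matrix of $(u_1,\ldots,u_r)$. Empty traces are $0$ and empty determinants are $1$.

\begin{lem}\label{operator}~
\begin{enumerate}
\item[(i)] The matrix $H$ is a bounded operator, and $\sup_N\sum_{t\le N}\sum_{j>N}H_{tj}^2<\infty$.
\item[(ii)] Uniformly in $0\le r\le N$,
\begin{align*}
\tr\Omega_N-\tr\Omega_r&=\theta(d)L_{r,N}+O\big(\sqrt{1+L_{r,N}}\big),\\
\log\det(I+\Omega_N)-\log\det(I+\Omega_r)&=d^2L_{r,N}+O\big(\sqrt{1+L_{r,N}}\big).
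\end{align*}
\item[(iii)] Let $D$ be the conditional covariance of $(u_1,\ldots,u_r)$ given $Y_{1-p},\ldots,Y_0$. If $r\le p/\eta$, then
\[
\tr D=O(1),\qquad\log\det(I+D)=O(1),\qquad \tr[(I+D)^{-1}\Omega_r]=\tr\Omega_r+O(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We compare $H$ with the matrix
\[
G_{tj}=\frac{\sin\pi d}{\pi}\,\frac{(j/t)^d}{t+j},\qquad t,j\ge1 .
\]
It is bounded by Schur's test with weights $j^{-1/2}$, since $\int_0^\infty x^{\pm d-1/2}(1+x)^{-1}dx<\infty$. Comparing sums with integrals, and using $\int_0^\infty x^{2d}(1+x)^{-2}dx=2\pi d/\sin(2\pi d)$, we get
\begin{equation}\label{G}
\sum_jG_{tj}^2=\frac{\theta(d)}t\big(1+O(t^{-c})\big),\qquad\sum_tG_{tj}^2\le\frac Cj,\qquad\sum_{t\le N}\sum_{j>N}G_{tj}^2\le C.
\end{equation}
In particular, any matrix with entries $O\big(|G_{tj}|(1/t+1/j)\big)$ is Hilbert--Schmidt. This applies to $(B-I)G$ and $G(B-I)^\top$, where $B(y_1,y_2,\ldots)=(0,y_1,y_2,\ldots)$.

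\textbf{The matrix $H-G$ is Hilbert--Schmidt.} First take $\psi=1$, and denote the corresponding matrix by $H^0$. Then $(k+1)\alpha_{k+1}=(k-d)\alpha_k$ and $(k+1)a_{k+1}=(k+d)a_k$. With $p=t+j-1$ and $g_k=k\alpha_k\,(p-k+1)a_{p-k+1}$, these relations give $g_k-g_{k+1}=dp\,\alpha_ka_{p-k}$. The sum in \eqref{res} telescopes to $-g_t/(dp)$, that is,
\[
H^0_{tj}=\frac{\sin\pi d}{\pi}\,\frac{\Gamma(t-d)}{\Gamma(t)}\,\frac{\Gamma(j+d)}{\Gamma(j)}\,\frac1{t+j-1}=G_{tj}\big(1+O(1/t+1/j)\big).
\]
This is also true for $d=0$, where $H^0=G=0$. Hence $H^0-G$ is Hilbert--Schmidt.

For general $\psi$, we have
\[
\sum_{t,j\ge1}H_{tj}z^{t-1}w^{j-1}=\frac{1-a(w)/a(z)}{z-w}.
\]
With $a^0(z)=(1-z)^{-d}$,
\[
1-\frac{a(w)}{a(z)}=\frac{\psi(w)}{\psi(z)}\Big(1-\frac{a^0(w)}{a^0(z)}\Big)+\frac{\psi(z)-\psi(w)}{\psi(z)} .
\]
Therefore $H=\psi(B)^{-1}\big(H^0\psi(B)^\top+\Psi\big)$, where the matrix $\Psi_{tj}=\psi_{t+j-1}$ is Hilbert--Schmidt. By Wiener's lemma, the coefficients of $1/\psi$ satisfy the same summability condition as those of $\psi$. Moreover $\|(B^k-I)G\|_{\HS}+\|G(B^k-I)^\top\|_{\HS}\le Ck$. Thus, modulo Hilbert--Schmidt matrices, $H$ equals $\psi(1)^{-1}G\psi(1)=G$. With \eqref{G}, this proves (i).

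\textbf{Proof of (ii).} If $\sum_t(y_t-\beta t^{-1/2})^2<\infty$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\sum_{r<t\le N}y_t^2=\beta^2L_{r,N}+O\big(\sqrt{1+L_{r,N}}\big).
\end{equation}
By \eqref{G}, this applies to the norms of the rows of $H$, with $\beta^2=\theta(d)$. The first formula follows.

For the second, $\det(I+\Omega_N)=v_1\cdots v_N$, where $v_t=\Var(Y_t\mid Y_1,\ldots,Y_{t-1})\in[1,v_1]$. By \eqref{res},
\[
v_t-1=\min_w\Big\{\sum_{k<t}w_k^2+|wH|^2\Big\},
\]
where $w$ runs over the rows $(w_1,\ldots,w_{t-1},1,0,\ldots)$. Let $W$ be the matrix whose $t$th row $W_t$ is the minimizer. Prediction errors are orthogonal, so $W(I+HH^\top)W^\top=\mathrm{diag}(v_t)$, and hence $\|W\|^2\le v_1$. Let $v_t^0$ correspond to $\psi=1$. Using $W_t$ in the minimum that defines $v^0_t-1$, we obtain
\[
\sqrt{v_t^0-1}\le\sqrt{v_t-1}+|W_t(H-H^0)|,\qquad\sum_t|W_t(H-H^0)|^2\le v_1\|H-H^0\|_{\HS}^2 .
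\]
The same holds with the two processes exchanged. Hence $\sqrt{v_t-1}-\sqrt{v^0_t-1}$ is square summable.

When $\psi=1$, the partial autocorrelation at lag $k$ is $d/(k-d)$ \citep{Ho}, so
\[
v_t^0=\prod_{k\ge t}\Big(1-\frac{d^2}{(k-d)^2}\Big)^{-1}=1+\frac{d^2}t+O(t^{-2}).
\]
Thus \eqref{CS} applies to $y_t=\sqrt{v_t-1}$ with $\beta=|d|$. Also $\sum_t y_t^4<\infty$, so replacing $v_t-1$ by $\log v_t$ changes the sums by $O(1)$.

\textbf{Proof of (iii).} The variable $\sum_{k<t+p}\alpha_kY_{t-k}-\epsilon_t$ has the law of $u_{t+p}$, and differs from $u_t$ by a linear combination of $Y_{1-p},\ldots,Y_0$. Hence $D_{tt}\le\Var u_{t+p}$, and $\tr D\le\tr\Omega_{p+r}-\tr\Omega_p\le C$ by (ii). Finally, $0\le\log\det(I+D)\le\tr D$ and
\[
0\le\tr\Omega_r-\tr[(I+D)^{-1}\Omega_r]\le\|H\|^2\tr D.\qedhere
\]
\end{proof}

Fix $b\in\{0,1\}$. Let $\Lambda_r=\Lambda^\tau_r$ be the log-likelihood ratio of $P^b_\tau$ to $P$ based on $X_1,\ldots,X_{\tau+r}$. In particular $\Lambda_0=0$, and $(e^{-\Lambda_r})_r$ is a positive martingale under $P^b_\tau$.

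\begin{lem}\label{moments}
Under $P^b_\tau$, uniformly in $n$, $\tau\in T_n$ and $0\le r\le N\le n-\tau$,
\[
\E(\Lambda_N-\Lambda_r)=\kappa_b(d)L_{r,N}+O\big(\sqrt{1+L_{r,N}}\big),\qquad\Var(\Lambda_N-\Lambda_r)\le C(1+L_{r,N}).
\]
\end{lem}

\begin{proof}
Move the time origin to $\tau$, and let $e=(e_1,\ldots,e_r)$ be computed from $X_{\tau+1},\ldots,X_{\tau+r}$. Under $P$, given $X_1,\ldots,X_\tau$, the law of $e$ is $\mathcal N(\widehat u,I+D)$. Here $D$ is as in Lemma \ref{operator}(iii) with $p=\tau$, and $\widehat u$ is a linear function of $X_1,\ldots,X_\tau$ with covariance $\Omega_r-D$. Under $P^b_\tau$, the vector $e$ is $\mathcal N(0,I+b\Omega_r)$ and independent of $X_1,\ldots,X_\tau$. Therefore
\begin{equation}\label{LR}
2\Lambda_r=(e-\widehat u)^\top(I+D)^{-1}(e-\widehat u)-e^\top(I+b\Omega_r)^{-1}e+\log\frac{\det(I+D)}{\det(I+b\Omega_r)} .
\end{equation}
Taking expectations and using Lemma \ref{operator}(iii),
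\begin{align*}
2\E\Lambda_r&=\tr\big[(I+D)^{-1}\big((1+b)\Omega_r-2D\big)\big]+\log\frac{\det(I+D)}{\det(I+b\Omega_r)}\\
&=(1+b)\tr\Omega_r-b\log\det(I+\Omega_r)+O(1).
\end{align*}
The formula for the mean follows from Lemma \ref{operator}(ii).

Now write the sample as a linear image of a standard Gaussian vector. The covariances of $e$ and $\widehat u$ have norm at most $1+\|H\|^2$. By \eqref{LR}, each $\Lambda_r$ is thus a constant plus a quadratic form of uniformly bounded norm in that vector. After diagonalization,
\[
\Delta:=\Lambda_N-\Lambda_r=\E\Delta+\sum_i\lambda_i(g_i^2-1),\qquad|\lambda_i|\le C,
\]
with $g_i$ i.i.d.\ standard normal. The martingale property gives $\E e^{-\Delta}=1$. This forces $\lambda_i>-1/2$ and
\[
\E\Delta=\sum_i\big(\lambda_i-\tfrac12\log(1+2\lambda_i)\big)\ge c\sum_i\lambda_i^2=\frac c2\Var\Delta.\qedhere
\]
\end{proof}

\begin{lem}\label{maximal}
Let $\varepsilon>0$, $\kappa=\kappa_b(d)$ and $N=n-\tau$. As $A\to\infty$, the events
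\begin{align*}
E_\tau&=\{\Lambda_N-\Lambda_r\le(\kappa+\varepsilon)L_{r,N}+A\ \text{ for all }0\le r\le N\},\\
E'_\tau&=\{\Lambda_r\ge(\kappa-\varepsilon)\log r-A\ \text{ for all }1\le r\le N\}
\end{align*}
have $P^b_\tau$-probability tending to $1$, uniformly in $n$ and $\tau\in T_n$.
\end{lem}

\begin{proof}
Constants may here depend on $\varepsilon$. Let $r_j=\lfloor Ne^{-j^2}\rfloor$, up to the first $j$ with $r_j=0$. Then $L_{r_j,N}\le j^2+\log2$. For $j\ge1$ and large $A$, Lemma \ref{moments} and Chebyshev's inequality give
\[
P^b_\tau\big(\Lambda_N-\Lambda_{r_j}>(\kappa+\varepsilon/2)j^2+A\big)\le\frac{Cj^2}{(j^2+A)^2}.
\]
The maximal inequality for positive martingales gives
\[
P^b_\tau\Big(\min_{r_j\le r\le N}(\Lambda_r-\Lambda_{r_j})<-j-A\Big)\le e^{-j-A}.
\]
The sums of these bounds over $j$ tend to $0$ as $A\to\infty$. Outside the corresponding events, for $r_j\le r<r_{j-1}$ we have $L_{r,N}\ge(j-1)^2$, and so
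\[
\Lambda_N-\Lambda_r\le(\kappa+\varepsilon/2)j^2+j+2A\le(\kappa+\varepsilon)L_{r,N}+2A+C.
\]
This proves the claim for $E_\tau$.

For $E'_\tau$, use the points $r_j=\lceil e^{j^2}\rceil\le N$, $j\ge0$. The same two inequalities show that, with probability tending to $1$ as $A\to\infty$, we have $\Lambda_r\ge(\kappa-\varepsilon/2)j^2-j-2A$ for all $j$ and all $r\ge r_j$. It remains to note that $j^2\le\log r\le(j+1)^2$ when $r_j\le r<r_{j+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
\begin{proof}
We may assume $\mu=0$ and $\sigma=1$. Let $Z_\tau=dP^b_\tau/dP=\exp\Lambda^\tau_{n-\tau}$.

(i) Choose $\varepsilon>0$ with $\kappa'=\kappa_b(d)+\varepsilon<1$. Let $\tau$ and $\tau'=\tau+r$ belong to $T_n$, with $r\ge0$. On $E_\tau$,
\[
Z_\tau\le e^A\Big(\frac n{\max(r,1)}\Big)^{\kappa'}e^{\Lambda_r^\tau}.
\]
The variable $e^{\Lambda^\tau_r}$ depends only on $X_1,\ldots,X_{\tau'}$, and has mean $1$ under $P$. These observations have the same law under $P$ and $P^b_{\tau'}$, so $\E_P(Z_{\tau'}\mid X_1,\ldots,X_{\tau'})=1$. Hence
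\begin{equation}\label{two}
\E_P\big(Z_\tau\mathbf 1_{E_\tau}Z_{\tau'}\big)\le e^A\Big(\frac n{\max(r,1)}\Big)^{\kappa'} .
\end{equation}
Since $\kappa'<1$, the average $|T_n|^{-1}\sum_\tau Z_\tau\mathbf 1_{E_\tau}$ has second moment at most $Ce^A$. Put $\chi(A)=\sup_{n,\tau}P^b_\tau(E_\tau^c)$. By the Cauchy--Schwarz inequality, every test $\phi$ satisfies
\begin{equation}\label{contig}
\frac1{|T_n|}\sum_{\tau\in T_n}\E_{P^b_\tau}\phi\le\chi(A)+\big(Ce^A\,\E_P\phi\big)^{1/2}.
\end{equation}
By Lemma \ref{maximal}, $\chi(A)\to0$ as $A\to\infty$. This proves the first assertion.

The average probability in the second assertion is at most $\chi(A)+\E_P\widetilde Z$, where
\[
\widetilde Z=\frac1{|T_n|}\sum_{\tau\in T_n}Z_\tau\mathbf 1_{E_\tau}\mathbf 1\{|\widehat\tau-\tau|\le r_n\}.
\]
Only pairs with $|\tau-\tau'|\le2r_n$ contribute to $\widetilde Z^2$. Thus \eqref{two} gives $\E_P\widetilde Z^2\le Ce^A((1+r_n)/n)^{1-\kappa'}$. Let $n\to\infty$ and then $A\to\infty$.

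(ii) Choose $\varepsilon>0$ with $\kappa''=\kappa_1(d)-\varepsilon>1$. Cut the sample at $\tau$ and $\tau+r$ into three vectors $x,y,z$, and let $p$ denote the stationary density in any dimension. Then
\[
\frac{Z_{\tau+r}}{Z_\tau}=\frac{p(x,y)\,p(z)}{p(x)\,p(y,z)}=e^{-\Lambda^\tau_r}\,\frac{p(y)\,p(z)}{p(y,z)} .
\]
The last ratio has mean $1$ under $P^1_\tau$. By Markov's inequality,
\[
P^1_\tau(\widehat\tau>\tau+M)\le1-P^1_\tau(E'_\tau)+e^A\sum_{r>M}r^{-\kappa''} .
\]
This is uniformly small if we take $A$ large and then $M$ large. A stationary Gaussian process is reversible, so time reversal maps the family $(P^1_\tau)_\tau$ to $(P^1_{n-\tau})_\tau$. The same bound therefore applies to $\{\widehat\tau<\tau-M\}$.
\end{proof}

\subsection{Behaviour of the epoch statistic}
We first check that fractional Gaussian noise is $I(d)$. Its spectral density has
\[
f^*(\lambda)=c\,|1-e^{\ii\lambda}|^{2+2d}\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2-2d}.
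\]
This function is positive and has the form $g_1+|1-e^{\ii\lambda}|^{2+2d}g_2$, with $g_1,g_2$ smooth and periodic. Its Fourier coefficients are therefore $O(|k|^{-3-2d})$, and so are summable with weight $|k|$. By the Wiener--L\'evy theorem, the same summability holds for the Fourier coefficients $l_k$ of $\log f^*$. We may then take $\psi(z)=\exp\sum_{k\ge1}l_kz^k$.

Let $\rho_i$ be the canonical correlations between $x^U_h$ and $z^U_h$, and put $\beta_i=\rho_i/(1-\rho_i^2)$. Let $\xi=\xi(x)$ and $\zeta=\zeta(z)$ be the linear maps giving the canonical coordinates. Thus $\xi(x^U_h)$ and $\zeta(z^U_h)$ are standard Gaussian vectors with cross-covariance $\mathrm{diag}(\rho_i)$. Then \eqref{score} reads
\begin{equation}\label{canon}
J_d(x,z)=\frac12\sum_i\log(1-\rho_i^2)+F(\xi)+F(\zeta)-\sum_i\beta_i\xi_i\zeta_i,\qquad F(\xi)=\frac12\sum_i\beta_i\rho_i\xi_i^2 .
\end{equation}

\begin{lem}\label{gauss}~
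\begin{enumerate}
\item[(i)] The $\rho_i$ are bounded away from $1$, and
\[
\sum_i\beta_i\rho_i=(\theta(d)+o(1))\log m,\qquad-\sum_i\log(1-\rho_i^2)=(d^2+o(1))\log m .
\]
\item[(ii)] Uniformly in $k\ge h+s$, the variable $J_d(x^U_h,z^U_k)$ has mean $(\kappa_1(d)+o(1))\log m$ and variance $O(\log m)$.
\end{enumerate}
\end{lem}

\begin{proof}
We apply Lemma \ref{operator} to $U$, rescaled to have unit innovation variance.

(i) Consider first the canonical correlations $\rho'_i$ between $(U_{1-s},\ldots,U_0)$ and $(U_1,\ldots,U_{s+1})$. Apart from an eigenvalue equal to $1$, the numbers $1/(1-\rho_i'^2)$ are the eigenvalues of $(I+D)^{-1}(I+\Omega_{s+1})$, where $D$ corresponds to $p=s$ and $r=s+1$. They are at most $1+\|H\|^2$. By Lemma \ref{operator}(iii),
\[
\sum_i\frac{\rho_i'^2}{1-\rho_i'^2}=\tr\Omega_{s+1}+O(1),\qquad-\sum_i\log(1-\rho_i'^2)=\log\det(I+\Omega_{s+1})+O(1).
\]
Passing to $x^U_h$ and $z^U_h$ restricts the two linear spans to subspaces of codimensions $1$ and $2$. With the correlations in decreasing order, interlacing of singular values gives $\rho'_{i+3}\le\rho_i\le\rho'_i$. Both sums therefore change by $O(1)$. We conclude by Lemma \ref{operator}(ii), since $\log s\sim\log m$.

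(ii) Let $\xi=\xi(x^U_h)$ and $\zeta=\zeta(z^U_k)$. Each is standard Gaussian, so their joint covariance has norm at most $2$. The variance of \eqref{canon} is then at most $C\sum_i\beta_i^2=O(\log m)$.

By (i), the first three terms of \eqref{canon} have total mean $(\kappa_1(d)+o(1))\log m$. For the last term, move the time origin to $k$. We can write $\zeta=Me$, where $e=(e_1,\ldots,e_s)$ and $M(I+\Omega_s)M^\top=I$. In particular $\|M\|\le1$. The vector $\xi$ is measurable with respect to $\mathcal G=\sigma(\epsilon_{1-j},\,j>s)$. Hence
\[
\sum_i(\E\xi_i\zeta_i)^2\le\E\big|\E(\zeta\mid\mathcal G)\big|^2\le\sum_{t\le s}\sum_{j>s}H_{tj}^2\le C.
\]
By the Cauchy--Schwarz inequality, the last term has mean $O(\sqrt{\log m})$.
\end{proof}

The next lemma transfers these facts to the data. We use Yurinskii's coupling \citep[Chapter 10, Theorem 10]{Po}. Let $S$ be a finite sum of independent centred vectors of $\mathbb R^m$, and let $\Gamma_3$ be the sum of their third absolute moments. For $y>0$, put $v=m\Gamma_3y^{-3}$. Then, on an extended probability space, there is a centred Gaussian vector $S'$ with the covariance of $S$ such that $|S-S'|>3y$ has probability at most $Cv(1+|\log v|/m)$, where $C$ is universal.

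\begin{lem}\label{transfer}
Let $X=Y$ be an $I(d)$ process. There are numbers $\nu=\nu_n>0$ and couplings of $Y$ with $(U_1,\ldots,U_m)$ such that the following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] The event $A_1$ occurs, $|\widehat d-d|\le\omega$ and $|\log(\widehat\nu/\nu)|\le\omega$.
\item[(b)] For all $h$, $|x^U_h|+|z^U_h|\le m/4$ and $|x_h/\nu-x^U_h|+|z_h/\nu-z^U_h|\le\omega$.
\item[(c)] $|J_{\widehat d}\,(x/\widehat\nu,z/\widehat\nu)-J_d(x',z')|\le1/2$ whenever $|x'|,|z'|\le2m$ and $|x/\nu-x'|,|z/\nu-z'|\le\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
Here $f^*(\lambda)=\sigma^2|\psi(e^{\ii\lambda})|^2/(2\pi)$ is Lipschitz. Sums over two blocks of length $r$, shifted by $kr$, have covariance
\[
\int_{-\pi}^{\pi}e^{\ii kr\lambda}\,4\sin^2(r\lambda/2)\,|2\sin(\lambda/2)|^{-2-2d}f^*(\lambda)\,d\lambda .
\]
Replace the last two factors by $f^*(0)|\lambda|^{-2-2d}$ and integrate over $\mathbb R$. The result is $C_Yr^{2d+1}\gamma_d(k)$, for a constant $C_Y>0$. Uniformly in $k$, the error is at most
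\begin{equation}\label{coverr}
C+C\int_0^\pi\min(r\lambda,1)^2\lambda^{-1-2d}d\lambda\le C(1+r^{2d})\log(2r)=O(r^{2d+1-c}).
\end{equation}
Set $\nu^2=C_Y\ell^{2d+1}$.

(a) For $r$ of order $\sqrt n$, the ratio $V(r)/(C_Yr^{2d+1})$ is an average of $N\asymp\sqrt n$ squares of centred linear forms $D_i$ in the innovations. By \eqref{coverr}, its mean is $4-2^{2d+1}+O(n^{-c})$. A quadratic form in centred i.i.d.\ variables with four moments has variance at most a constant times its squared Hilbert--Schmidt norm. The variance of the ratio is therefore at most
\[
CN^{-2}\sum_{i,j}(\E D_iD_j)^2\le C(N^{-1}+r^{-2c}).
\]
Here we used \eqref{coverr} and the square summability of the covariances of $U_{h+1}-U_h$. It follows that $\widetilde d-d$ and $\log(\widetilde\nu/\nu)$ are $O_P(n^{-c})=o_P(\omega)$, at both ends of the sample. Rounding gives (a).

(b) Write $(S_h-\ell\mu)/\nu=\sum_tb_{ht}\epsilon_t$. A sum of at most $\ell$ consecutive coefficients of $(1-z)^{-d}$ is $O(1+\ell^d)$. The same holds for the $a_j$, because $\sum|\psi_k|<\infty$. Hence $\max|b_{ht}|=O(\ell^{-c})$, while $\sum_tb_{ht}^2=O(1)$. The third absolute moments of the vectors $(b_{ht}\epsilon_t)_{h\le m}$ thus sum to $O(m^{3/2}\ell^{-c})$. Truncate the series so that the remainder is $O_P(1/n)$, and apply Yurinskii's coupling. Since $m=n^{o(1)}$, the normalized vector of epoch sums is within $O_P(n^{-c})$ of a Gaussian vector. By \eqref{coverr}, the covariance $\Sigma$ of that vector is within $O(n^{-c})$ of the covariance $\Sigma'$ of $(U_h)_{h\le m}$. The inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ then gives a coupling with $U$, with error $O_P(n^{-c})$. Finally, $\max_h(|x^U_h|^2+|z^U_h|^2)\le4\sum_{h\le m}U_h^2=O_P(m)$. This proves (b).

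(c) Locally uniformly in $d$, the spectral density of $U_{h+1}-U_h$ is at least $c\lambda^4$ on $[-\pi,\pi]$. The Fourier transform of a unit vector of $\mathbb R^m$ has squared modulus at most $m$, so at least half of its energy lies in $|\lambda|\ge1/m$. The covariance matrices that define $J_d$ therefore have smallest eigenvalue at least $cm^{-4}$. Their entries and the $d$-derivatives of their entries are $O(m^3)$. Consequently, the gradient of $J_d(x,z)$ in $(d,x,z)$ is $O(m^C)$ for $|x|,|z|\le3m$, locally uniformly in $d$. Since $\omega m^C\to0$ for every $C$, (c) follows from the bounds in (a).
\end{proof}

\subsection{Proofs of Theorem \ref{T3} and Proposition \ref{P1}}
\begin{lem}\label{count}
If $(I_i)_{i\ge0}$ is a stationary sequence of indicators, then for $k>0$ the event $\{I_0=1,\ I_0+\cdots+I_{N-1}\le k\}$ has probability at most $k/N$.
\end{lem}

\begin{proof}
Consider the $N$ equally likely events $\{I_i=1,\ I_i+\cdots+I_{i+N-1}\le k\}$, $0\le i<N$. The window of the first one that occurs contains the indices of all those that occur. So at most $k$ of them occur. Take expectations.
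\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Let $Q\in\mathcal S_n$, and let $\tau\in T_n$ be the end of the first segment. Put $h_0=\lfloor\tau/\ell\rfloor+1$ and $N=\lfloor\eta m/2\rfloor$. For $n$ large, independently of $Q$, and $0\le i,j<N$, the vector $x_{h_0-i}$ is defined and depends only on the first segment. Likewise, $z_{h_0+j}$ is defined and depends only on the second segment. The estimator $\widehat\vartheta$ depends only on the data up to $\tau$, and $\widehat\vartheta'$ only on the data after $\tau$.

For a fixed $\vartheta=(d',\log\nu')$ with $|d'|<1/2$, let
\[
M_\vartheta(i,j)=\mathbf 1\{J_{d'}(x_{h_0-i}/\nu',\,z_{h_0+j}/\nu')\le q\}.
\]
Call $i$ \emph{heavy for $\vartheta$} if $\sum_{j<N}M_\vartheta(i,j)>\delta m$. On $A_3$, at most $\delta m$ indices $i<N$ are heavy for $\widehat\vartheta$.

Condition on the data after $\tau$. On $A_1$, the estimator $\widehat\vartheta$ is one of at most nine grid points, which are now fixed. For each of them, the indicators that $i$ is heavy form a stretch of a stationary sequence, because the first segment is stationary and independent of the conditioning. Lemma \ref{count} gives
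\[
Q\big(A_1\cap A_3\cap\{0\text{ is heavy for }\widehat\vartheta\}\big)\le9\,\delta m/N .
\]
Now condition on the data up to $\tau$. Then $\widehat\vartheta$ and $x_{h_0}$ are fixed, and $(M_{\widehat\vartheta}(0,j))_j$ is a stretch of a stationary sequence. On $A_2$ its first term equals $1$. Lemma \ref{count} gives
\[
Q\big(A_2\cap\{0\text{ is not heavy for }\widehat\vartheta\}\big)\le\delta m/N .
\]
The sum $10\,\delta m/N$ is at most $21\delta/\eta$ for large $n$.

(ii) Lemma \ref{transfer} gives $P(A_1)\to1$. It also shows that, with probability tending to $1$, every $J_n(h,k)$ is within $1/2$ of $J_d(x^U_h,z^U_k)$. By \eqref{score}, $\E\exp J_d(x^U_h,z^U_h)=1$. Hence the probability that $J_d(x^U_h,z^U_h)>q-1$ for some $h$ is at most
\begin{equation}\label{union}
me^{1-q}=e/\log m\to0 .
\end{equation}
Thus $P(A_2)\to1$.

If $|d|>d^*$, then $\kappa_1(d)>1$. By Lemma \ref{gauss}(ii) and Chebyshev's inequality, for $k\ge h+s$ the event $\{J_d(x^U_h,z^U_k)\le q+1\}$ has probability $O(1/\log m)$. There are at most $ms$ other pairs. The expected number of pairs for which this event occurs is therefore $O(m^2/\log m)=o(\delta^2m^2)$. Markov's inequality gives $P(A_3)\to1$.
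\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
If $|d|\le d^*$, then $P(|\widehat d|>d^*+\omega)\to0$ by Lemma \ref{transfer}(a). If $|d|>d^*$, then $P(A_3^c)\to0$. In both cases Theorem \ref{T3}(ii) gives $P(R_n)\to0$.

Under the alternatives considered, $\widehat d$ has the same law as under $P$. Hence, by Theorem \ref{T3}(i),
\[
Q(R_n^c)\le21\delta/\eta+P(|\widehat d|\le d^*+\omega)\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T4}}
\begin{proof}
By \eqref{score} and \eqref{canon},
\begin{equation}\label{diff}
J_d(x,z)-J_d(0,z)=\log\frac{p_d(z\mid0)}{p_d(z\mid x)}=F(\xi)-\sum_i\beta_i\xi_i\zeta_i,
\end{equation}
and Lemma \ref{gauss}(i) gives $J_d(0,z)=F(\zeta)+O(\log m)$.

\textbf{No alarm under $P$.} At $(x^U_h,z^U_h)$, the exponential of \eqref{diff} has mean $1$, so the bound \eqref{union} applies again. By Lemma \ref{gauss}(i), $\E\exp\{cF(\zeta(z^U_h))\}\le m^C$ for small $c>0$. Hence $\max_hJ_d(0,z^U_h)=O_P(\log m)$. Together with Lemma \ref{transfer}, this excludes the three kinds of alarm with probability tending to $1$.

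\textbf{Alarm under $\mathcal C_n(Y)$.} Couple the uninterrupted process $Y$ with $U$ as in Lemma \ref{transfer}, independently of the continuation. We work on the event of that lemma. The estimator $\widehat\vartheta$ is the same for $X$ and $Y$. Let $h_0=\lfloor\tau/\ell\rfloor+1$. For $h<h_0-s$, the alarms of $X$ and $Y$ coincide, so with probability tending to $1$ there are none. It remains to show that there is an alarm at $h_0$.

The vector $x_{h_0}$ is also the same for $X$ and $Y$. Let $z_{h_0}$ be computed from $X$, and put $\xi=\xi(x^U_{h_0})$ and $\zeta=\zeta(z_{h_0}/\nu)$. Then $\xi$ is standard Gaussian and independent of $\zeta$. Suppose that there is no alarm at $h_0$. For large $n$ we then have $|z_{h_0}/\nu|\le2m$, and Lemma \ref{transfer}(c) gives
\begin{equation}\label{noalarm}
F(\zeta)\le2(\log m)^{3/2},\qquad F(\xi)-\sum_i\beta_i\xi_i\zeta_i\le q+1 .
\end{equation}
Condition on a value of $\zeta$ that satisfies the first inequality. By Lemma \ref{gauss}(i), the left side of the second has mean $(\kappa_0(d)+o(1))\log m$. Its variance is at most
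\[
C\log m+\sum_i\beta_i^2\zeta_i^2\le C\log m+CF(\zeta)\le C(\log m)^{3/2}.
\]
Since $\kappa_0(d)>1$ and $q\sim\log m$, the event \eqref{noalarm} has probability $O((\log m)^{-1/2})$. None of these bounds depends on $\tau$ or on the continuation. Thus $h_0-s\le\widehat h\le h_0$ with probability tending to $1$, uniformly over $\mathcal C_n(Y)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\begin{proof}
For the positive statements, reject outside $A_1\cap A_2\cap A_3$ in case (i), and reject when there is an alarm in case (ii). Theorems \ref{T3} and \ref{T4} show that both errors vanish.

For the negative statements, take $b=1$ in case (i) and $b=0$ in case (ii). Then $\kappa_b(d)<1$, and all the laws $P^b_\tau$, $\tau\in T_n$, belong to the alternative. Fix $A$ with $\chi(A)\le1/2$. By \eqref{contig}, a test with $\E_P\phi\le(16Ce^A)^{-1}$ has average power at most $3/4$. The sum of the two errors of any test is therefore at least $\min\{1/4,(16Ce^A)^{-1}\}$.
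\end{proof}

\begin{thebibliography}{99}
\bibitem[Arias-Castro et al.(2008)]{ACHZ} Arias-Castro, E., Cand\`es, E.~J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36:1726--1757.
\bibitem[Bai and Taqqu(2017)]{BT} Bai, S. and Taqqu, M.~S. (2017). On the validity of resampling methods under long memory. \emph{Ann. Statist.}, 45:2365--2399.
\bibitem[Berestycki(2017)]{Be} Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.}, 22, paper 27.
\bibitem[Berkes et al.(2006)]{BHKS} Berkes, I., Horv\'ath, L., Kokoszka, P., and Shao, Q.-M. (2006). On discriminating between long-range dependence and changes in mean. \emph{Ann. Statist.}, 34:1140--1165.
\bibitem[Diebold and Inoue(2001)]{DI} Diebold, F.~X. and Inoue, A. (2001). Long memory and regime switching. \emph{J. Econometrics}, 105:131--159.
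\bibitem[Giraitis et al.(2006)]{GLP} Giraitis, L., Leipus, R., and Philippe, A. (2006). A test for stationarity versus trends and unit roots for a wide class of dependent errors. \emph{Econometric Theory}, 22:989--1029.
\bibitem[Girardi et al.(2025)]{Gi} Girardi, F., Oufkir, A., Regula, B., Tomamichel, M., Berta, M., and Lami, L. (2025). Umlaut information. arXiv:2503.18910.
\bibitem[Godet(2007)]{Go} Godet, F. (2007). Linear prediction of long-range dependent time series. arXiv:math/0702485.
\bibitem[Harris(2020)]{Ha} Harris, K.~D. (2020). A shift test for independence in generic time series. arXiv preprint.
\bibitem[Hosking(1981)]{Ho} Hosking, J.~R.~M. (1981). Fractional differencing. \emph{Biometrika}, 68:165--176.
\bibitem[Khaleghi and Ryabko(2016)]{KR} Khaleghi, A. and Ryabko, D. (2016). Nonparametric multiple change point estimation in highly dependent time series. \emph{Theoret. Comput. Sci.}, 620:119--133.
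\bibitem[Lavancier et al.(2013)]{LLPS} Lavancier, F., Leipus, R., Philippe, A., and Surgailis, D. (2013). Detection of nonconstant long memory parameter. \emph{Econometric Theory}, 29:1009--1056.
\bibitem[Marinucci and Robinson(1999)]{MR} Marinucci, D. and Robinson, P.~M. (1999). Alternative forms of fractional Brownian motion. \emph{J. Statist. Plann. Inference}, 80:111--122.
\bibitem[Ould Haye and Philippe(2026)]{OP} Ould Haye, M. and Philippe, A. (2026). A frequency-domain approach to detect nonstationarity in dependent data. arXiv preprint, August 2026.
\bibitem[Palomar and Verd\'u(2008)]{PV} Palomar, D.~P. and Verd\'u, S. (2008). Lautum information. \emph{IEEE Trans. Inform. Theory}, 54:964--975.
\bibitem[Picard(2011)]{Pi} Picard, J. (2011). Representation formulae for the fractional Brownian motion. In \emph{S\'eminaire de Probabilit\'es XLIII}, pages 3--70. Springer.
\bibitem[Pollard(2002)]{Po} Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
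\end{thebibliography}
\end{document}
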